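# The limits of learning-rate adaptation in follow-the-regularized-leader: Stability-penalty lower bounds, sparsity, and a phase transition for Exp3

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds bandit algorithms built on the Shannon entropy come with stochastic regret bounds of order $\log^2T$, and a line of work has refined their learning rates. We ask how much any such refinement can achieve. We prove a *stability-penalty lower bound* for follow-the-regularized-leader with importance-weighted estimates. It holds for every learning rate, even one that is history-dependent, non-monotone, and tuned to the true loss distribution. For $k\ge3$ arms and small gaps, it shows that the bound $O(s\log T\log(kT)/\Delta_{\min})$ of Tsuchiya, Ito, and Honda for $s$-sparse losses is optimal for their regularizer, both in $T$ and in its dependence on the smallest gap. The later bound $O(s\log k\log T/\Delta_{\min})$ of Nguyen et al. is likewise optimal for theirs. For Exp3 on a fixed Bernoulli instance we find a *phase transition*, governed by an explicit function $\rho$ of the means. If $\rho>1$, the best learning rate has regret $(\log T)^{2-o(1)}$. If $\rho<1$, it has regret $\Theta(\log T)$, and no monotone learning rate attains this order.

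## 1 Introduction

This study concerns follow-the-regularized-leader (FTRL) in multi-armed bandits. The usual analysis bounds its regret by a *stability* term, which grows with the learning rate, and a *penalty* term, which shrinks with it. Balancing the two online is a standard route to *best-of-both-worlds* (BOBW) guarantees, which cover stochastic and adversarial losses at once [1–4, 7].

Tsuchiya, Ito, and Honda [1] introduced the stability-penalty-adaptive (SPA) learning rate for this purpose. With the Shannon entropy and a fixed log-barrier, they obtained the first BOBW algorithm that adapts to sparsity. Its stochastic regret is
$$O\!\left(\frac{\mathbb E\|\ell_t\|^2\,\log T\,\log(kT)}{\Delta_{\min}}\right),\tag{1}$$
where $\mathbb E\|\ell_t\|^2\le s$ for $s$-sparse losses. They point out two weaknesses of (1): the logarithm is squared, and every arm is charged at the smallest gap $\Delta_{\min}$. Nguyen et al. [2] later replaced one $\log T$ by $\log k$, changing both the learning rate and the regularizer.

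These upper bounds do not tell us whether a better learning rate, or a better analysis, would remove the extra factors. The Lai–Robbins bound [13] is only of order $\log T$. The competitive analysis of Ito et al. [3] compares learning rates on a fixed sequence of stability and penalty values. As its authors note, it does not account for the effect of the learning rate on that sequence. We bound the regret itself, over all learning rates. Further related work is discussed in Appendix A.

### 1.1 Contribution of this study

Our results are as follows (see also Tables 1 and 2).

- (Section 4) We prove a converse to the stability-penalty trade-off for separable regularizers (Theorem 1).
- (Section 5.1) We show that both weaknesses of (1) are properties of the regularizer. On Bernoulli instances with small gaps, no learning rate improves (1) by more than a constant factor, under a mild condition on the spread of the gaps (Corollary 2).
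- (Section 5.2) We identify the factor that a general regularizer must pay on top of $\log T$. In particular, the factor $\log k$ in [2] cannot be tuned away (Corollary 3).
- (Section 6) We locate the threshold at which some learning rate gives Exp3 logarithmic regret (Theorem 4). With three arms, this is possible for mean losses $(0.4,0.7,0.7)$ and impossible for $(0.5,0.7,0.7)$.

**Table 1.** Stochastic regret for $s$-sparse losses with small gaps. The lower bounds hold for all learning rates.

| Regularizer (plus log-barrier) | Known upper bound | **Our lower bound** |
|---|---|---|
| Shannon | $O(s\log T\log(kT)/\Delta_{\min})$ [1] | $\Omega(s\log^2T/\Delta_{\min})$ |
| Tsallis, $\alpha=1-\frac1{2\log k}$ | $O(s\log k\log T/\Delta_{\min})$ [2] | $\Omega(s\log k\log T/\Delta_{\min})$ |

**Table 2.** Best possible regret of Exp3 on a fixed instance. The quantity $\rho$ is defined in (6).

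| Learning rates | $\rho<1$ | $\rho>1$ |
|---|---|---|
| Monotone | $(\log T)^{2-o(1)}$ | $(\log T)^{2-o(1)}$ |
| Arbitrary | $\Theta(\log T)$ | $(\log T)^{2-o(1)}$ |

## 2 Setup

This section specifies the instances and the algorithms covered by our results.

**Notation.** We write $x_+=\max\{x,0\}$ and $\mathcal P_k$ for the probability simplex. Logarithms are natural, and $c,c_0,c_1,C_1$ are positive absolute constants.

### 2.1 Multi-armed bandits

The loss vectors $\ell_t\in\{0,1\}^k$ are i.i.d. with means $0<\mu_1<\mu_2\le\dots\le\mu_k$. Their coordinates may be dependent. Let $\Delta_i=\mu_i-\mu_1$, $\Delta_{\min}=\Delta_2$, and $\Delta_{\max}=\Delta_k$.

In round $t$ the learner draws $A_t\sim p_t$ and observes $\ell_{tA_t}$. Let $(\mathcal F_t)$ be a filtration containing the history, such that $p_t$ is $\mathcal F_{t-1}$-measurable and $\ell_t$ is independent of $(\mathcal F_{t-1},A_t)$. The regret over a set $I$ of rounds is
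$$\mathsf{Reg}(I)=\sum_{t\in I}\sum_i\Delta_i\,\mathbb E[p_{ti}],\qquad \mathsf{Reg}_T=\mathsf{Reg}(\{1,\dots,T\}).$$

### 2.2 Considered algorithms

Let $\hat y_{ti}=\ell_{ti}\mathbb 1[A_t=i]/p_{ti}$ and $L_t=\sum_{t'<t}\hat y_{t'}$. Fix $\lambda\ge0$ and a continuous $\phi:[0,1]\to\mathbb R$ that is $C^2$ on $(0,1]$, with $\phi''>0$ and $\phi'(0+)=-\infty$. FTRL computes
$$q_t=\operatorname*{arg\,min}_{q\in\mathcal P_k}\ \langle L_t,q\rangle+\sum_i\Big(\beta_t\phi(q_i)+\lambda\log\frac1{q_i}\Big)$$
and plays any $\mathcal F_{t-1}$-measurable $p_t\in\mathcal P_k$ with
$$q_{ti}/2\le p_{ti}\le q_{ti}+1/t\quad\text{for all }i.\tag{2}$$

**Definition 1.** A *learning rate* is a sequence $(1/\beta_t)$ in which $\beta_t\in(0,\infty)$ is $\mathcal F_{t-1}$-measurable. It may depend on $T$ and on the loss distribution. It is *monotone* if $\beta_t\le\beta_{t+1}$ for all $t$.

The sparse BOBW algorithm of [1] has this form, with $\phi(v)=v\log v$, $\lambda=4$, and $p_{ti}=(1-k/T)q_{ti}+1/T$. So does that of [2], with $\phi(v)=-v^\alpha/\alpha$. By *Exp3* [6] we mean the case $\phi(v)=v\log v$, $\lambda=0$, $p_t=q_t$.

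## 3 Preliminaries

This section gives three facts that hold for every learning rate. The lemmas are proved in Appendix B.

**Optimality conditions.** The first-order conditions for $q_t$ give
$$L_{ti}-L_{tj}=d_{\beta_t}(q_{ti},q_{tj}),\qquad d_\beta(x,y):=\int_x^y\Big(\beta\phi''(v)+\frac\lambda{v^2}\Big)\,dv.\tag{3}$$
For $x\le y$, the quantity $d_\beta(x,y)$ is non-decreasing in $\beta$.

**Size of the estimates.** Let $N_T=\mathsf{Reg}_T/\Delta_{\min}$ and $\mathcal E_n=1+\sqrt n+5\mu_1N_T$. We call an integer $n\ge1$ *regular* if $2n\le T$ and $\mathcal E_{2n}\le n\Delta_{\min}$.

**Lemma 1.** We have $\sum_{t\le T}\Pr(q_{t1}<1/2)\le4N_T$. For all $n\le T$ and all $i$,
$$\mathbb E(\mu_1n-L_{n+1,i})_+\le\mathcal E_n .$$
If $n$ is regular, then $\mathbb E|L_{ti}-L_{tj}|\le8n\Delta_i$ for all $j<i$ and $t\le2n+1$.

**Occupation times.** The next lemma is a discrete form of the local-time bound given by Tanaka's formula [16]. It says that a difference of estimates is rarely within half a jump of a given level.

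**Lemma 2.** Let $n$ be regular, and let $\tau$ be uniform on $I=\{n+1,\dots,2n\}$ and independent of the play. Let $j\ne j'$ and $\Delta=\max\{\Delta_j,\Delta_{j'}\}$. Let $(b_t)_{t\in I}$ be predictable and non-decreasing with values in $[0,80n\Delta]$, and put $Z_t=L_{tj}-L_{tj'}-b_t$. Then for every $z\in\mathbb R$,
$$\Pr\Big(0\le z-Z_\tau\le\frac1{2p_{\tau j}}\Big)\le\frac{200\,\Delta}{\mu_1}.$$

## 4 Stability-penalty lower bound

This section shows that the regret must pay either a stability cost or a penalty cost. For $u\le1/2$, define
$$\mathsf S(u)=\int_0^uv\phi''(v)\,dv+u\int_{1/2}^1\phi''(v)\,dv,\qquad \mathsf P(u)=\int_u^{1/2}\phi''(v)\,dv,$$
so that $\mathsf P(0)=\infty$. For $i\ge2$, set $\theta_i=1$ if the learning rate is monotone and $\theta_i=\Delta_{i-1}/\Delta_i$ otherwise.

**Theorem 1 (Stability-penalty lower bound).** There is an absolute constant $c_0>0$ with the following property. Let $n$ be regular and $\beta>0$. Suppose that $u_i\in(0,1/2]$ and $w_i\in[0,1/2]$ satisfy, for every $i\ge2$,
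$$\beta\,\mathsf S(u_i)+(1+\lambda)\log(e+n\Delta_iu_i)\le c_0\mu_1/\Delta_i,\tag{S}$$
$$\beta\,\mathsf P(w_i)\ge80n\Delta_i.\tag{P}$$
Then
$$\mathsf{Reg}(\{n+1,\dots,2n\})\ \ge\ \frac n{14}\min\Big\{\sum_{i\ge2}\theta_i\Delta_iu_i,\ \sum_{i\ge2}\Delta_iw_i\Big\}.$$

The proof is in Appendix C. The number $\beta$ is a threshold that we choose in the analysis. Regularity costs little, because on long horizons it fails only if the regret is already large.

**Key elements of the proof.** Suppose first that $\beta_t\ge\beta$ in most rounds. Since $L_{ti}-L_{t1}$ is of order at most $n\Delta_i$, condition (P) keeps the probability of arm $i$ above $w_i$.

Suppose instead that $\beta_t<\beta$ in most rounds and that two suboptimal arms both have probability below $u_i$. The farther one of them falls behind the other, the smaller its probability and the longer its next jump. Under (S), a small multiple of $\mu_1/\Delta_i$ levels suffices to place the difference of their estimates within half a jump of some level. By Lemma 2, this situation is rare.

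## 5 Tightness of sparsity-dependent bounds

This section applies Theorem 1 to the regularizers of [1] and [2]. We assume
$$T\ge(k/\Delta_{\min})^8,\qquad(1+\lambda)\,\Delta_{\max}\log\Big(e+\frac{\mu_1\log T}{\Delta_{\min}}\Big)\le c_1\mu_1,\tag{4}$$
where $c_1$ is a small absolute constant. For fixed $\lambda$ and equal gaps, this allows gaps from $kT^{-1/8}$ up to order $\mu_1/\log\log T$. The corollaries are proved in Appendix D.

### 5.1 Shannon entropy with a log-barrier

**Corollary 2.** Let $\phi(v)=v\log v$ and assume (4). Every learning rate satisfies
$$\mathsf{Reg}_T\ge c\Big(\sum_{i\ge2}\theta_i\Big)\frac{\mu_1\log^2T}{\Delta_{\min}}.$$
In particular,
$$\mathsf{Reg}_T=\Omega\Big(\frac{\mathbb E\|\ell_t\|^2\log^2T}{\Delta_{\min}}\Big)\tag{5}$$
for every monotone learning rate. If $k\ge3$ and $\Delta_{\max}\le2^{k-2}\Delta_{\min}$, then (5) holds for every learning rate.

Under (4) we have $\log(kT)=O(\log T)$, so (5) matches (1) instance by instance. On these instances, the SPA learning rate is within a constant factor of the best learning rate chosen with full knowledge of the distribution.

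**Sparse instances.** Let $s\le k$ be a positive integer and $\mu_1=s/(2k)$. Under (4), the mean vector lies in the polytope $\{x\in[0,1]^k:\sum_ix_i\le s\}$, whose vertices are $s$-sparse binary vectors. It is therefore the mean of an $s$-sparse loss distribution, and (5) becomes $\Omega(s\log^2T/\Delta_{\min})$.

**Dependence on the gaps.** Take $k\ge4$, $\Delta_2=\Delta$, and $\Delta_3=\dots=\Delta_k=k\Delta$, subject to (4). Every learning rate suffers $\Omega(k\mu_1\log^2T/\Delta)$. The BOBW algorithm of [5] has stochastic regret $O(\sum_{i\ge2}(\sigma_i^2/\Delta_i+1)\log T)$, where $\sigma_i^2$ is the variance of arm $i$. Here this is $O(\mu_1\log T/\Delta)$, which is smaller by a factor of order $k\log T$.

### 5.2 General regularizers

The factor paid on top of $\log T$ is the ratio $u\mathsf P(u)/\mathsf S(u)$ at small $u$.

**Corollary 3.** Let $k\ge3$ and $\Delta_2=\dots=\Delta_k=\Delta$, and assume (4). Suppose that $0<\kappa\le\log T$ and that $u\mathsf P(u)\ge\kappa\mathsf S(u)$ for all $0<u\le T^{-1/8}$. Then every learning rate satisfies
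$$\mathsf{Reg}_T\ge c\,\kappa\,\frac{k\mu_1\log T}{\Delta}.$$
For $\phi(v)=-v^\alpha/\alpha$ with $\alpha\in(0,1)$ and $(1-\alpha)\log T\ge12$, one can take $\kappa=\alpha/(4(1-\alpha))$.

For $\alpha=1-1/(2\log k)$ and $T\ge k^{24}$, the sparse instances above give $\Omega(s\log k\log T/\Delta)$. This matches the bound of [2].

## 6 A phase transition for Exp3

This section drops the small-gap assumption. We fix the instance and let $T\to\infty$, so implicit constants may depend on $k$ and the means.

Let $\zeta_2,\dots,\zeta_k$ be independent exponential random variables with rates $\mu_2,\dots,\mu_k$. Define
$$f(B)=\mathbb E\max_{i\in B}\zeta_i,\qquad f(\emptyset)=0,\qquad\rho=\mu_1f(\{2,\dots,k\}).\tag{6}$$
Let $R_T^{\rm mon}$ and $R_T^{\rm any}$ be the infima of the regret of Exp3 over monotone learning rates and over all learning rates, respectively.

**Theorem 4 (Phase transition).**

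(I) On every instance, $R_T^{\rm mon}=\Omega(\log^2T/\log\log T)$ and $R_T^{\rm mon}=O(\log^2T)$.

(II) If $\rho>1$, the same two bounds hold for $R_T^{\rm any}$.

(III) If $\rho<1$, then $R_T^{\rm any}=\Theta(\log T)$. This order is attained by a rule with two instance-dependent constants that knows neither $T$ nor which arm is optimal.

The proof is in Appendix E. For two arms, $\rho=\mu_1/\mu_2<1$. If all suboptimal arms have the same mean, then
$$\rho=\frac{\mu_1}{\mu_2}\Big(1+\frac12+\dots+\frac1{k-1}\Big).$$
The two instances in Section 1.1 have $\rho=6/7$ and $\rho=15/14$.

**Key elements of the proof.** Low regret around round $n$ forces $\beta_t=O(n/\log n)$. Exp3 then explores only those suboptimal arms whose estimates are nearly tied for the lowest. The other estimates stand still, while that of the optimal arm advances at speed $\mu_1$.

The fastest way to advance all suboptimal estimates by a distance $J$ is to line them up, give each arm probability $1/J$, and wait until each has returned a loss. This takes about $Jf(\{2,\dots,k\})$ rounds, during which the optimal arm advances by $\rho J$. For $\rho>1$, a workload potential of the kind used in queueing theory shows that the suboptimal estimates cannot keep ahead. For $\rho<1$, we choose $\beta_t$ so that their jumps land on exactly the same point.

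## 7 Conclusion and future work

We have shown that, for small gaps, the stochastic bounds of [1] and [2] cannot be improved through the learning rate. An improvement has to change the regularizer, the estimator, or the exploration, or use more than one learning rate. Our lower bounds concern the class in Section 2.2 and do not apply to arbitrary bandit algorithms.

Three questions remain. Theorem 4 leaves a factor $\log\log T$ in (I) and (II), and does not determine $R_T^{\rm any}$ at $\rho=1$. The rule in (III) exploits binary losses, and we do not know the threshold for other distributions. Finally, we claim no adversarial guarantee for that rule, and it is open whether one can be added.

## A Additional related work

**Lower bounds for specific algorithms.** The closest result in spirit is that of Cesa-Bianchi et al. [10]. They show that Boltzmann exploration on empirical means is suboptimal with monotone schedules, and that a tuned non-monotone schedule achieves logarithmic regret. The penalty half of Theorem 1 follows the idea of their Proposition 1. Our setting differs in using importance-weighted estimates and in covering history-dependent, non-monotone rates. For 1/2-Tsallis FTRL with a fixed schedule, per-round lower bounds appear in [15]. The lower bounds in [2] hold for general algorithms under a soft sparsity constraint, and do not give the logarithmic factors studied here.

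**Other BOBW designs.** The fixed log-barrier is due to Bubeck et al. [8]. Several algorithms lie outside our class: EXP3++ [9] explores more than (2) permits, [5] and [11] use arm-dependent learning rates, and [12] wraps a base algorithm in a reduction.

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We have $\sum_{t\le T}\mathbb E[1-p_{t1}]\le N_T$. If $q_{t1}<1/2$, then $1-p_{t1}\ge1/4$ by (2). This proves the first claim.

Let $X$ count the rounds $t\le n$ with $A_t=1$, $\ell_{t1}=1$, and $q_{t1}\ge1/2$. If $t$ is the last of them, then (3) gives
$$L_{n+1,i}\ge L_{ti}\ge L_{t1}\ge X-1.$$
The bound $L_{n+1,i}\ge X-1$ is trivial if $X=0$. For $Y=\sum_{t\le n}\ell_{t1}\ge X$, we have $\mathbb E[Y-X]\le5\mu_1N_T$ and $\mathbb E|Y-\mu_1n|\le\sqrt n$. This proves the second claim.

Finally, $\mathbb EL_{ti}=\mu_i(t-1)$. For regular $n$ and $t\le2n+1$, the identity $|x|=x+2(-x)_+$ gives
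$$\mathbb E|L_{ti}-\mu_1(t-1)|\le2n\Delta_i+2n\Delta_{\min}.$$
The triangle inequality completes the proof. ∎

**Proof of Lemma 2.** Put $g(x)=(x-z)_+$, $\delta_t=\hat y_{tj}-\hat y_{tj'}$, and
$$r_t=g(Z_t+\delta_t)-g(Z_t)-\mathbb 1[Z_t>z]\,\delta_t.$$
By convexity, $r_t\ge0$. Suppose that $0\le z-Z_t\le1/(2p_{tj})$. With conditional probability $\mu_jp_{tj}$ we have $\delta_t=1/p_{tj}$, and then $r_t\ge1/(2p_{tj})$. Hence $\mathbb E[r_t\mid\mathcal F_{t-1}]\ge\mu_1/2$ in such a round.

Set $b_{2n+1}=b_{2n}$. Since $g$ is non-decreasing and 1-Lipschitz,
$$g(Z_t+\delta_t)\le g(Z_{t+1})+b_{t+1}-b_t,$$
$$g(Z_{2n+1})-g(Z_{n+1})\le|L_{2n+1,j}-L_{2n+1,j'}|+|L_{n+1,j}-L_{n+1,j'}|.$$
Also $|\mathbb E[\delta_t\mid\mathcal F_{t-1}]|\le\Delta$. Summing and using Lemma 1 gives $\sum_{t\in I}\mathbb Er_t\le(16+80+1)n\Delta$. Dividing by $n\mu_1/2$ proves the lemma. ∎

## C Proof of Theorem 1

We first construct the levels.

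**Lemma 3.** Let $\beta,D>0$, $u\in(0,1/2]$, and $a_0=d_\beta(1/2,1)$. There is a set $\mathcal Z\subset[0,D]$ with
$$|\mathcal Z|\le C_1\big(\beta\mathsf S(u)+(1+\lambda)\log(e+uD)\big)$$
that has the following property. Whenever $0<x\le u$ and $0\le y\le\min\{D,a_0+d_\beta(x,u)\}$, some $z\in\mathcal Z$ satisfies $0\le z-y\le\min\{D,1/(4x)\}$.

**Proof.** Let $x_l=2^{-l}u$ and $a_l=a_0+d_\beta(x_l,u)$. Let $r\ge0$ be the least integer with $4x_rD\le1$. Divide $[0,a_0]$ into $\lceil4ua_0\rceil$ equal pieces. For $l<r$, divide $[a_l,a_{l+1}]$ into $\lceil4x_l(a_{l+1}-a_l)\rceil$ equal pieces. Let $\mathcal Z$ consist of $D$ and those right endpoints that are at most $D$.

If $y\ge a_l$, then $x\le x_l$. So if $y<a_r$, the piece containing $y$ has length at most $1/(4x)$. If $y\ge a_r$, then $D\le1/(4x)$ and $z=D$ works.

To count the points, note that
$$4ua_0\le4\beta u\int_{1/2}^1\phi''(v)\,dv+2\lambda,\qquad4x_l(a_{l+1}-a_l)\le8\int_{x_{l+1}}^{x_l}\Big(\beta v\phi''(v)+\frac\lambda v\Big)dv.$$
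Thus $|\mathcal Z|\le8\beta\mathsf S(u)+(6\lambda+1)(r+2)$, and $r=O(\log(e+uD))$. ∎

**Proof of Theorem 1.** Take $c_0=\min\{1/320,\,1/(24000C_1)\}$. Let $\tau$ be as in Lemma 2 and put $D_i=80n\Delta_i$. Condition (S) gives $\Delta_i\le c_0\mu_1$, so $D_i\le n/4$. Regularity gives $N_T/n\le\Delta_{\min}/(5\mu_1)$. By Lemma 1 and Markov's inequality,
$$\Pr(q_{\tau1}<1/2)\le\tfrac1{10},\qquad\Pr(|L_{\tau i}-L_{\tau j}|>D_i)\le\tfrac1{10}\quad(j<i).\tag{7}$$
The regret to be bounded equals $n\sum_i\Delta_i\mathbb Ep_{\tau i}$.

**Penalty case: $\Pr(\beta_\tau\ge\beta)\ge1/2$.** Fix $i\ge2$. By (7), with probability at least $3/10$ we have $\beta_\tau\ge\beta$, $q_{\tau1}\ge1/2$, and $L_{\tau i}-L_{\tau1}\le D_i$. On this event $q_{\tau i}\ge w_i$, since otherwise (3) and (P) give $L_{\tau i}-L_{\tau1}>\beta\mathsf P(w_i)\ge D_i$. Hence $\mathbb Ep_{\tau i}\ge3w_i/20$, which suffices.

**Stability case: $\Pr(\beta_\tau<\beta)>1/2$.** Let $\mathcal Z_i$ be given by Lemma 3 for $(\beta,u_i,D_i)$. By (S) and $\log(e+80x)\le6\log(e+x)$,
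$$|\mathcal Z_i|\cdot\frac{200\Delta_i}{\mu_1}\le1200\,C_1c_0\le\frac1{20}.\tag{8}$$
By (2) and $D_i\le n/4$, every arm $j$ satisfies
$$\min\{D_i,1/(4q_{\tau j})\}\le1/(2p_{\tau j}).\tag{9}$$

*Arbitrary learning rates.* Here $\theta_2=0$, so fix $i\ge3$. Let $\mathcal C$ be the event
$$\beta_\tau<\beta,\qquad\max\{q_{\tau,i-1},q_{\tau i}\}\le u_i,\qquad|L_{\tau i}-L_{\tau,i-1}|\le D_i.$$
On $\mathcal C$, name the two arms $j,j'$ so that $y:=L_{\tau j}-L_{\tau j'}\ge0$. Then $y\le d_\beta(q_{\tau j},u_i)$ by (3). Lemma 3 and (9) give $z\in\mathcal Z_i$ with $0\le z-y\le1/(2p_{\tau j})$.

Apply Lemma 2 with $b_t=0$, and take a union bound over $\mathcal Z_i$ and the two orderings. By (8), $\Pr(\mathcal C)\le1/10$. With (7), it follows that $\max\{q_{\tau,i-1},q_{\tau i}\}>u_i$ with probability at least $3/10$. Therefore
$$\frac3{20}\sum_{i\ge3}\Delta_{i-1}u_i\le\sum_{i\ge3}\Delta_{i-1}\,\mathbb E[p_{\tau,i-1}+p_{\tau i}]\le2\sum_i\Delta_i\,\mathbb Ep_{\tau i}.$$
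This suffices, since $3/40>1/14$.

*Monotone learning rates.* Fix $i\ge2$. The process $b_t=\min\{d_{\beta_t}(u_i,1/2),D_i\}$ is predictable and non-decreasing. Let $\mathcal C$ be the event
$$\beta_\tau<\beta,\qquad q_{\tau1}\ge1/2,\qquad q_{\tau i}\le u_i,\qquad L_{\tau i}-L_{\tau1}\le D_i.$$
On $\mathcal C$, (3) shows that $b_\tau=d_{\beta_\tau}(u_i,1/2)$, and so
$$L_{\tau i}-L_{\tau1}-b_\tau=d_{\beta_\tau}(q_{\tau i},u_i)+d_{\beta_\tau}(1/2,q_{\tau1}).$$
This lies between $0$ and $\min\{D_i,\,d_\beta(1/2,1)+d_\beta(q_{\tau i},u_i)\}$. Lemmas 2 and 3 with (8) and (9) give $\Pr(\mathcal C)\le1/20$. By (7), $\Pr(q_{\tau i}>u_i)\ge1/4$. Hence $\mathbb Ep_{\tau i}\ge u_i/8$, which suffices. ∎

## D Proofs of Corollaries 2 and 3

Take $c_1\le c_0/2$ small. Since (4) gives $T\ge c_1^{-8}$, we may treat $T$ as larger than any absolute constant. We may also assume $\mathsf{Reg}_T\le k\log^2T/\Delta_{\min}$, as otherwise both lower bounds hold.

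Let $\sqrt T\le n\le T/2$. Then $k/\Delta_{\min}\le n^{1/4}$, and
$$\mathcal E_{2n}\le1+\sqrt{2n}+20\sqrt n\log^2n\le n^{3/4}\le n\Delta_{\min}.$$
So $n$ is regular. There are $\Omega(\log T)$ powers of two in this range, and their intervals $\{n+1,\dots,2n\}$ are disjoint. It remains to bound the regret on one interval.

**Proof of Corollary 2.** Here $\mathsf S(u)\le2u$ and $\mathsf P(w)=\log(1/(2w))$. Choose
$$\beta=\frac{320n\Delta_{\min}}{\log n},\qquad u_i=\frac{c_0\mu_1}{4\beta\Delta_i},\qquad w_2=\frac{n^{-1/4}}2,\qquad w_i=0\ \ (i\ge3).$$
Condition (P) holds, and $u_i\le n^{-1/2}\log n\le1/2$. Moreover,
$$n\Delta_iu_i=\frac{c_0\mu_1\log n}{1280\,\Delta_{\min}},$$
so (4) implies (S). Finally,
$$n\sum_i\theta_i\Delta_iu_i\le n^{1/4}\log n\le\sqrt n/2\le n\Delta_2w_2.$$
Theorem 1 thus gives regret $\Omega\big((\sum_i\theta_i)\mu_1\log T/\Delta_{\min}\big)$ on each interval, which proves the first claim.

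For (5), note that $\mathbb E\|\ell_t\|^2=\sum_i\mu_i\le2k\mu_1$. For monotone rates, $\sum_i\theta_i=k-1$. For general rates, the AM–GM inequality gives
$$\sum_i\theta_i\ge(k-2)(\Delta_{\min}/\Delta_{\max})^{1/(k-2)}\ge(k-2)/2.\qquad∎$$

**Proof of Corollary 3.** Choose
$$u_i=w_i=u:=\frac{c_0\kappa\mu_1}{160\,n\Delta^2},\qquad\beta=\frac{80n\Delta}{\mathsf P(u)}.$$
Then $u\le T^{-1/4}\log T\le T^{-1/8}$, and (P) holds. We have $\beta\mathsf S(u)\le80n\Delta u/\kappa=c_0\mu_1/(2\Delta)$ and $n\Delta u\le\mu_1\log T/\Delta$, so (4) implies (S). Theorem 1 gives regret at least $(k-2)n\Delta u/14$ on each interval, which proves the lower bound.

For the Tsallis entropy, the ratio $u\mathsf P(u)/\mathsf S(u)$ is unchanged by rescaling $\phi$, so take $\phi''(v)=v^{\alpha-2}$. Then
$$\mathsf S(u)\le\frac{2u^\alpha}\alpha,\qquad u\mathsf P(u)=\frac{u^\alpha\big(1-(2u)^{1-\alpha}\big)}{1-\alpha}.$$
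For $u\le T^{-1/8}$ we have $(2u)^{1-\alpha}\le2e^{-3/2}\le1/2$. This gives the stated $\kappa$, which is at most $\log T$. ∎

## E Proof of Theorem 4

For $i\in B$, let
$$\partial_if(B)=f(B)-f(B\setminus\{i\})=\mathbb E\Big(\zeta_i-\max_{j\in B\setminus\{i\}}\zeta_j\Big)_+,$$
where an empty maximum is $0$. This quantity lies in $[0,1/\mu_i]$ and does not increase when $B$ grows. Conditioning on which $\zeta_i$ is smallest and using memorylessness gives
$$\sum_{i\in B}\mu_i\,\partial_if(B)=1\qquad(B\ne\emptyset).\tag{10}$$

### E.1 The $O(\log^2T)$ upper bound

Let $H$ be the Shannon entropy. For nonnegative losses in $[0,1]$ and deterministic non-decreasing $\beta_t$ with $\beta_0=0$, the standard FTRL bound [14, Exercise 28.12] gives
$$\mathsf{Reg}_T\le\sum_{t\le T}\Big((\beta_t-\beta_{t-1})\,\mathbb EH(q_t)+\frac k{2\beta_t}\Big).$$
Apply $q_i\log(v_i/q_i)\le v_i-q_i$ with $v_1=1$ and $v_i=1/(kT)$ for $i\ge2$. This gives $H(q)\le(1-q_1)\log(kT)+1/T$. With $\beta_t=bt$ and $b=\Delta_{\min}/(2\log(kT))$, we obtain
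$$\mathsf{Reg}_T\le\tfrac12\mathsf{Reg}_T+b+\frac{k(1+\log T)}{2b}.$$
Hence $\mathsf{Reg}_T=O(\log^2T)$.

### E.2 Lower bounds

We may assume $\mathsf{Reg}_T\le\log^2T$. Then $\mathcal E_n=o(n)$, uniformly over learning rates and over $n\in[\sqrt T,T]$. Fix a constant $\delta\in(0,1)$, chosen below, and put
$$I=(\delta n,n],\qquad K=\sum_{t\in I}\mathbb E[1-q_{t1}].$$
There are $\Omega(\log T)$ disjoint intervals of this form, and $\mathsf{Reg}(I)\ge\Delta_{\min}K$. It therefore suffices to bound $K$ from below for large $n$.

Let $1\le M\le\log^2n$. Call round $t$ *calm* if $1-q_{t1}\le M/n$. Call arm $i\ge2$ *served* in round $t$ if $q_{ti}\ge\delta/n$ and $L_{ti}\le\mu_1n$. For a served arm in a calm round,
$$g_{ti}:=\log\frac{q_{t1}}{q_{ti}}\in\Big[\log\frac n{2M},\ \log\frac n\delta\Big],\qquad\beta_tg_{ti}=L_{ti}-L_{t1}\le n.$$
Hence $\beta_t\le2n/\log n$ in such a round. The length of the displayed interval, multiplied by $\beta_t$, is at most
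$$\omega:=\frac{2n\log(2M/\delta)}{\log n}.$$

**All learning rates.** Take $\delta=\mu_1/5$ and $Y_t=\min\{L_{t2},\mu_1n\}$. By Lemma 1, $\mathbb EY_{n+1}\ge\mu_1n-o(n)$. The conditional expected increment of $Y_t$ is at most $1$, and it is at most $\delta$ when arm 2 is not served. So arm 2 is served in at least $2\delta n$ rounds of $I$ in expectation. This gives $K\ge2\delta^2$, which proves the lower bound in (III).

**Monotone learning rates.** Keep this $\delta$ and take $M=\log^2n$. If $K\ge\delta M$, we are done. Otherwise, by Markov's inequality, at most $\delta n$ rounds of $I$ are not calm in expectation. So at least $\delta n$ rounds in expectation are calm with arm 2 served.

Call such a round *marked* if $A_t=1$ and $\ell_{t1}=1$. The expected number of marked rounds is at least $\mu_1\delta n/2$. If $t<t'$ are marked and $L_{t2}=L_{t'2}$, then monotonicity gives
$$L_{t'1}-L_{t1}=\beta_tg_{t2}-\beta_{t'}g_{t'2}\le\beta_t(g_{t2}-g_{t'2})\le\omega.$$
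Each marked round raises $L_{t1}$ by at least $1$. So at most $\omega+1$ marked rounds share a value of $L_{t2}$. The expected number of values that $L_{t2}$ takes on $I$ is at most $1+K$. Therefore $(\omega+1)(1+K)\ge\mu_1\delta n/2$, and $K=\Omega(\log n/\log\log n)$. This proves (I).

**The case $\rho>1$.** Take $\delta=(\rho-1)/(3k+3)$, which is below $1$ since $\rho\le k-1$. Take $M=\delta\log n/\log\log n$, so that $M\omega/n\le2\delta$. Define
$$B_t(y)=\{i\ge2:L_{ti}\le y\},\qquad W_t=\int_0^{\mu_1n}f(B_t(y))\,dy.$$
Then $W_1=\rho n$. Since $f(B)\le|B|/\mu_1$, Lemma 1 gives $\mathbb EW_{n+1}\le k\mathcal E_n/\mu_1=o(n)$. The expected decrease in one round is
$$\mathbb E[W_t-W_{t+1}\mid\mathcal F_{t-1}]=\sum_{i\ge2}\mu_iq_{ti}\int_{L_{ti}}^{L_{ti}+1/q_{ti}}\mathbb 1[y\le\mu_1n]\ \partial_if(B_t(y))\,dy.$$
Each summand is at most $1$, and that of an unserved arm is at most $\delta$.

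In a calm round, let $B$ be the set of served arms. Their estimates differ by at most $\omega$. So $B_t(y)\supseteq B$ whenever $i\in B$ and $y\ge L_{ti}+\omega$. The summand of $i\in B$ is therefore at most $q_{ti}\omega+\mu_i\partial_if(B)$. By (10), the expected decrease in a calm round is at most $1+(k+2)\delta$.

Let $m$ be the expected number of rounds in $I$ that are not calm. Summing over $t\le n$ gives
$$\rho n-o(n)\le k\delta n+\big(1+(k+2)\delta\big)n+km.$$
Hence $m\ge\delta n$, and $K\ge mM/n\ge\delta M$. This proves (II).

### E.3 A learning rate with logarithmic regret when $\rho<1$

Fix $\varepsilon\in(0,1/4]$ and $G_0\ge\max\{2k^2/\varepsilon,\ 32k^4/\Delta_{\min}^2\}$. Until we choose these constants, $O(\cdot)$ hides only $k$ and the means. Expectations concerning a block of rounds are conditional on its start.

**The rule.** The *leader* is an arm with the smallest estimate. The *lead* is the difference between the two smallest estimates. Play proceeds indefinitely in blocks of two kinds.

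*Reset.* If the current lead is below $G_0$, use $\beta_t=1+2\max_iL_{ti}$ until the lead is at least $2G_0$. This choice ensures $q_{ti}\ge1/(2k)$.

*Stage.* Otherwise, let $a$ be the leader and $G\ge G_0$ the lead. Put $J=\varepsilon G$ and $x=\min_{i\ne a}L_{ti}$.

1. Let $y$ be the smallest point of $[x+J,x+2J]$ such that no estimate lies in $(y-J/k,y)$. It exists because the $k-1$ non-leaders exclude open intervals of total length less than $J$.
2. In each round, put $x_t=\min_{i\ne a}L_{ti}$. Use the smallest $\beta_t$ that gives probability $1/(y-x_t)$ to each arm with estimate $x_t$.
3. Stop when $x_t\ge y$, in which case the stage is *complete*, or after $\lfloor G/4\rfloor$ rounds.

**Basic properties of a stage.** A *hit* is a round in which a non-leader is played and returns loss $1$. It is *proper* if that arm has estimate $x_t$.

The following facts hold by induction over the rounds of the stage. Each non-leader has probability at most $1/(y-x_t)$. A hit therefore moves it to $y$ or beyond, and a proper hit moves it exactly to $y$. So the non-leaders below $y$ have not moved, and $J/k\le y-x_t\le2J$.

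It follows that the non-leaders have total probability at most $k^2/J\le1/2$. The leader's estimate then grows by at most $2$ per round, and the lead stays at least $G/2$. The required $\beta_t$ exists: the probability in item 2 is continuous in $\beta_t$, has limits $0$ and $1/k$, and the target is at most $k/J<1/k$.

Let $\sigma$ be the length of the stage. Each round is a proper hit with probability at least $\mu_1/(2J)$, and there are fewer than $k$ proper hits. Thus
$$\mathbb E\sigma=O(J),\qquad\mathbb E\sigma^2=O(J^2),\qquad\Pr(\text{not complete})=O(\varepsilon).\tag{11}$$
Call a stage *good* if its leader is arm 1. A good stage has expected regret at most $\mathbb E\sigma\cdot k^2/J=O(1)$.

**Interludes.** An *interlude* is a maximal run of blocks that are not good stages. Let $\Gamma_t=\min_{i\ge2}L_{ti}-L_{t1}$. An interlude starts with $\Gamma\in[0,G_0)$, has $\Gamma\le2G_0+2k$ throughout, and can end only with $\Gamma\ge2G_0$.

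We claim that each of its blocks, of length $\sigma$, raises $\Gamma$ in expectation by at least $\Delta_{\min}\mathbb E\sigma/2$. In a stage led by $a\ne1$ we have $\Gamma_t=L_{ta}-L_{t1}$, and the claim follows by optional stopping.

In a reset, the increments of each $L_{ti}-L_{t1}$ have conditional mean $\Delta_i$ and conditional variance at most $4k$. Bounding the $k-1$ martingale parts in $L^2$, the expected rise of $\Gamma$ is at least
$$\Delta_{\min}\mathbb E\sigma-2k^{3/2}\sqrt{\mathbb E\sigma}.$$
Applied first to truncations of $\sigma$, this also shows $\mathbb E\sigma<\infty$, because $\Gamma$ is bounded above. The lead changes by at most $2k$ per round, so $\sigma\ge G_0/(2k)\ge16k^3/\Delta_{\min}^2$. The claim follows.

Summing the claim over blocks, an interlude has expected length at most $4(G_0+k)/\Delta_{\min}$.

**A potential.** A *step* is a good stage or an interlude other than the initial one. Let $G,G'$ be the values of $\Gamma$ at its start and end. Let $\nu,\nu'$ be the numbers of distinct values among $L_{t2},\dots,L_{tk}$ at those times. Put $\pi=\frac12(\mu_1/k)^k$ and $h(\nu)=(\pi/2)^\nu$, and define
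$$X=\min\{\log(G'/G),\log2\},\qquad Q=X+\Lambda\varepsilon\big(h(\nu')-h(\nu)\big),$$
where $\Lambda$ is chosen below. We show that every step satisfies
$$\mathbb EQ\ge(1-\rho)\varepsilon/2.\tag{12}$$

In a good stage, let $U\le2\sigma\le G/2$ be the increase of $L_{t1}$, so that $\mathbb EU=\mu_1\mathbb E\sigma$. Put
$$\xi=\frac{(y-x)\mathbb 1[\text{complete}]-U}G\in\Big[-\frac12,\frac12\Big].$$
Then $X\ge\log(1+\xi)\ge\xi-\xi^2$. By (11),
$$\mathbb EX\ge\frac{y-x-\mu_1\mathbb E\sigma}G-O(\varepsilon^2).\tag{13}$$
In particular, $\mathbb EX\ge-C\varepsilon$ for a constant $C$ depending only on the instance. Set $\Lambda=(C+1)/h(k)$.

Call a good stage *aligned* if all non-leaders below $y$ start at $x$. Call it *perfect* if it is complete and all its hits are proper. A perfect stage has $\nu'\le\nu$, with strict inequality if it is not aligned. There are three cases.

*Case 1: a good stage that is not aligned.* In each round, a proper hit has probability at least $\mu_1/(y-x_t)$, and an improper hit has probability at most $(k-2)/(y-x_t)$. Hence
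$$\mathbb 1[\text{no improper hit so far}]\cdot(k/\mu_1)^{\#\text{proper hits so far}}$$
is a submartingale. It follows that no improper hit occurs with probability at least $2\pi$. By (11), the stage is perfect with probability at least $\pi$ when $\varepsilon$ is small. Thus $\mathbb Eh(\nu')\ge\pi h(\nu-1)=2h(\nu)$, and
$$\mathbb EQ\ge-C\varepsilon+\Lambda\varepsilon h(k)=\varepsilon.$$

*Case 2: an aligned good stage.* Let $B_t$ be the set of non-leaders still at $x$. By (10), $f(B_t)$ decreases in conditional expectation by exactly $1/(y-x)$ in each round. So $\mu_1\mathbb E\sigma\le\rho(y-x)$, and (13) gives $\mathbb EX\ge(1-\rho)\varepsilon-O(\varepsilon^2)$.

For $i\in B_t$, we have $e^{-G/\beta_t}\le q_{ti}/q_{t1}\le2/J$. Every other non-leader has estimate at least $x+J$, and hence probability at most
$$J^{-1}e^{-J/\beta_t}\le J^{-1}(2/J)^\varepsilon.$$
By (11), an improper hit occurs with probability $O((2/J)^\varepsilon)$. This is at most $\varepsilon$ once $G_0$ is large in terms of $\varepsilon$. The stage is then perfect with probability $1-O(\varepsilon)$, and $\mathbb EQ\ge(1-\rho)\varepsilon-O(\varepsilon^2)$.

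*Case 3: an interlude.* Here $X=\log2$, so $Q\ge\log2-\Lambda\varepsilon$.

Choosing first $\varepsilon$ small and then $G_0$ large gives (12) in all three cases.

**Conclusion.** Let $m_T\le T$ be the number of steps that start by round $T$. At the start of each of them, $1\le\Gamma\le L_{T2}$. Telescoping, and using $X\le\log2$ for the last step, gives
$$\sum_{m\le m_T}Q_m\le\log(1+L_{T2})+\log2+\Lambda\varepsilon.$$
The variables $Q_m$ are bounded, and whether $m\le m_T$ is known at the start of step $m$. By (12), Jensen's inequality, and $\mathbb EL_{T2}\le T$, we obtain $\mathbb Em_T=O(\log T)$.

The initial interlude and each step have conditional expected regret bounded by a constant. Hence $\mathsf{Reg}_T=O(\log T)$, which proves (III). ∎
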